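# A direct proof of the $L^p$ rates for wavelet regression with long-range dependent errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the $L^p$ risk bounds of Kulik and Raimondo (2009) for hard wavelet thresholding in fractional Gaussian noise with dependence parameter $0<\alpha\le1$, over periodic Besov classes $\mathcal B^s_{\pi,r}$ with $s\ge 1/\pi$. The proof rests on Hölder's inequality, a Gaussian tail bound and geometric series. It needs no maxiset theorem, Temlyakov property or unconditionality of the basis. The published statement turns out to be false in two cases: in the sparse phase when $s<1/\pi+(1-\alpha)/2$, and on the boundary between the phases when $r>\pi$. We prove it in all other cases, for the original estimator. For these two we give counterexamples and corrected bounds. The results extend to discrete regression with Gaussian errors when $\alpha<1$ and $s>1/\pi$.

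*Key words and phrases:* Adaptation, Besov classes, elbow, fractional Brownian motion, hard thresholding, long-range dependence, $L^p$ loss, Meyer wavelet.

## 1 Introduction

Long-range dependence (LRD) of the errors slows down nonparametric regression on a regular grid. Wavelet estimators still adapt to unknown smoothness, provided that the threshold varies with the resolution level. For quadratic loss this was shown by Wang (1996), Johnstone and Silverman (1997) and Johnstone (1999). Kulik and Raimondo (2009), cited below as KR, treated $L^p$ losses over the Besov classes $\mathcal B^s_{\pi,r}$. They found a dense and a sparse phase, separated by an elbow at $s=\frac\alpha2(\frac p\pi-1)$.

Bounds of this type are usually proved in one of two ways. The first, followed by KR, Wishart (2013) and Kulik, Sapatinas and Wishart (2015), applies the maxiset theorem of Kerkyacharian and Picard (2000). It relies on the unconditionality of wavelets in $L^p$, the Temlyakov property and embeddings into weak sequence spaces.

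The second is direct. One splits the risk according to whether the true and empirical coefficients are large or small, or divides the levels into zones, and estimates each piece; see Donoho, Johnstone, Kerkyacharian and Picard (1996) and Johnstone and Silverman (2005). The levels can be added quickly at the price of extra powers of $\log n$, as in Kerkyacharian, Le Pennec and Picard (2012).

Our proof is direct, but has one signal term and one noise term, and loses no logarithm. Each level of the signal term is bounded by an expression with a free exponent $q$. The rate is determined by the zero of a piecewise linear function $h(q)$, and the elbow occurs when this zero crosses the corner of $h$. Two values of $q$, one on each side of the zero, settle both phases in a single calculation. On the boundary between the phases, the same geometric series is summed pointwise.

The ingredients are classical. The closest earlier arguments are those of Donoho, Johnstone, Kerkyacharian and Picard (1995), who reduce thresholding to a deterministic problem, and Delyon and Juditsky (1996), who use a scalar inequality of the form (4.2) below. Working with two exponents is the basic device of real interpolation, and the zero of $h$ is the index $q$ of maxiset theory. The pointwise summation is the idea of Hedberg (1972), in the form of Oru's lemma (see Brezis and Mironescu (2001)). Our contribution is to combine these into a short proof, and to determine exactly when the statement of KR holds in fractional Gaussian noise. It holds except in the two cases of Proposition 3.3.

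Section 2 fixes notation and Section 3 states the results. The proofs are in the appendix, where Sections 4.1–4.5 contain the whole proof of the main theorem.

## 2 Preliminaries

### 2.1 The two models

The unknown function $f$ is periodic on $[0,1]$. In the asymptotic model we observe
$$dY_t=f(t)\,dt+n^{-\alpha/2}\,dB_H(t),\qquad t\in[0,1],\tag{2.1}$$
where $0<\alpha\le1$ and $B_H$ is a standard fractional Brownian motion with $H=1-\alpha/2$. In the discrete model we observe
$$Y_i=f(u_i)+X_i,\qquad u_i=i/n,\quad i=1,\dots,n,\tag{2.2}$$
where $(X_i)$ is a centred stationary Gaussian sequence with unit variance and covariances $\rho_m\sim Lm^{-\alpha}$, with $L>0$ and $0<\alpha<1$.

As $\pi$ is a Besov index, we write $\pi_0=3.14\ldots$ and $\widehat g(\xi)=\int g(t)e^{-2\pi_0i\xi t}dt$. For bounded integrable $g$ put
$$I(g)=\int|\widehat g(\xi)|^2|\xi|^{\alpha-1}d\xi,\qquad Q(g)=\iint g(u)g(v)|u-v|^{-\alpha}\,du\,dv .$$
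Here a function on $[0,1]$ is extended by zero. We use the standard formulas (see Pipiras and Taqqu (2000))
$$\mathrm{Var}\int g\,dB_H=C_HI(g)=(1-\tfrac\alpha2)(1-\alpha)Q(g),\tag{2.3}$$
where $C_H>0$ and the second equality requires $\alpha<1$.

### 2.2 Meyer wavelets and Besov classes

The periodised Meyer basis (Meyer (1990)) is a real orthonormal basis of $L^2[0,1]$. It consists of $\psi_{-1,0}=1$ and $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$. For $j\geq0$, $\psi_{j,k}$ is a trigonometric polynomial with frequencies $2^j/3<|l|<2^{j+2}/3$. Also $|\psi_{j,k}(x)|\le C2^{j/2}(1+2^jd)^{-2}$, where $d$ is the distance from $x$ to $k2^{-j}$ on the circle. Hence
$$\sum_k|\psi_{j,k}(x)|\le C2^{j/2},\qquad\|\psi_{j,k}\|_1\le C2^{-j/2},\qquad\sum_{i=1}^n|\psi_{j,k}(u_i)|\le C2^{j/2}(1+n2^{-j}).\tag{2.4}$$
We write $|b|_q$ for the $\ell^q$ norm of a sequence, and $\beta_j=(\beta_{j,k})_k$.

**Definition 2.1** *Let $0<\pi,r\le\infty$. The ball $\mathcal B^s_{\pi,r}(R)$ consists of the functions $f=\sum_{j,k}\beta_{j,k}\psi_{j,k}$ for which the numbers*
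$$R_j=2^{j(s+1/2-1/\pi)}|\beta_j|_\pi,\qquad j\ge-1,$$
*satisfy $|(R_j)|_r\le R$. The class $\mathcal B^s_{\pi,r}$ is the union of these balls.*

### 2.3 The estimator

Let $\hat\beta_{j,k}=\int_0^1\psi_{j,k}\,dY$ in (2.1), and $\hat\beta_{j,k}=n^{-1}\sum_i\psi_{j,k}(u_i)Y_i$ in (2.2). The estimator is
$$\hat f_n=\sum_{j\le j_1}\sum_k\hat\beta_{j,k}\,\mathbb I\{|\hat\beta_{j,k}|\ge\lambda_j\}\,\psi_{j,k}.\tag{2.5}$$

## 3 Thresholding under long-range dependence

### 3.1 Tuning

*Threshold.* Following KR, we take
$$\lambda_j=\eta\,\sigma_jc_n,\qquad\sigma_j=\tau2^{-j(1-\alpha)/2},\qquad c_n=(\log n)^{1/2}n^{-\alpha/2}.\tag{3.1}$$
Their constant is $\tau^2=C_HI(\psi_{0,0})$ in the asymptotic model, by (2.3), and $\tau^2=LQ(\psi_{0,0})$ in the discrete model. Our results also hold if $\psi_{0,0}$ is replaced here by the Meyer wavelet $\psi$ on the real line.

*Fine resolution level.* We allow any $j_1=j_1(n)\ge0$ and $\eta>0$ such that, for some $\omega\in(0,1]$,
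$$2^{j_1}=O(n^\omega),\qquad\eta^2>8\omega p.\tag{3.2}$$
Two choices are of interest.

- The *KR tuning* is $2^{j_1}\asymp(n/\log n)^\alpha$ with $\eta^2>8\alpha(p\vee2)$. Here $\omega=\alpha$.
- The *finer tuning* is $2^{j_1}\asymp n/(\log n)^{1/\alpha}$ with $\eta^2>8p$. Here $\omega=1$. This level is the one used by Wishart (2013), specialised to direct observations.

### 3.2 Rates in the asymptotic model

Put
$$\Delta_n=\frac{(\log n)^{1/\alpha}}{n},\qquad s_0=\frac\alpha2\Big(\frac p\pi-1\Big),\qquad s'=s-\Big(\frac1\pi-\frac1p\Big)_+,$$
and
$$\gamma=\begin{cases}\dfrac{\alpha sp}{2s+\alpha}&\text{if }s\ge s_0\quad\text{(dense phase)},\\[3mm]\dfrac{\alpha p(s-1/\pi+1/p)}{2(s-1/\pi)+\alpha}&\text{if }s<s_0\quad\text{(sparse phase)}.\end{cases}$$
Let $\mathcal L_n=(\log n)^{1-\pi/r}$ if $s=s_0$ and $r>\pi$, and $\mathcal L_n=1$ otherwise.

**Theorem 3.1** *Consider model (2.1) and the estimator (2.5) with (3.1) and (3.2). Let $1<p<\infty$, $0<\pi,r\le\infty$, $s>0$ and $s\ge1/\pi$. There is a constant $C$ such that, for all $n\ge2$ and $f\in\mathcal B^s_{\pi,r}(R)$,*
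$$\mathrm E\|\hat f_n-f\|_p^p\le C\big(\mathcal L_n\Delta_n^\gamma+2^{-j_1s'p}\big).\tag{3.3}$$
*In particular,*
$$\mathrm E\|\hat f_n-f\|_p^p\le C\,\mathcal L_n\Big(\frac{(\log n)^{1/\alpha}}{n}\Big)^\gamma\tag{3.4}$$
*in each of the following cases:*

*(a) the KR tuning in the dense phase, if $s'\ge s/(2s+\alpha)$;*

*(b) the KR tuning in the sparse phase, if $s\ge1/\pi+(1-\alpha)/2$;*

*(c) the finer tuning, in either phase.*

**Remark 3.1** Theorem 3.1 of KR asserts (3.4) for their tuning, without the factor $\mathcal L_n$. It assumes $s'>s/(2s+\alpha)$ in the dense phase and $s>1/\pi$ in the sparse phase. Parts (a) and (b) give this assertion, uniformly over balls, apart from two cases. Section 3.4 shows that it is false in both.

**Remark 3.2** Off the boundary $s=s_0$, the index $r$ plays no role. The maxiset proofs of Wishart (2013) and Kulik, Sapatinas and Wishart (2015) assume an upper bound on $r$ in both phases.

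**Remark 3.3** KR treat $n^{-\alpha}\sigma_j^2$ as the exact variance of $\hat\beta_{j,k}$. Self-similarity gives such an identity on the real line, but it does not apply to periodised wavelets, which are cut at $0$ and $1$. Lemma 4.1 supplies an inequality that suffices for their range of $\eta$.

### 3.3 Rates in the discrete model

**Theorem 3.2** *Consider model (2.2), with $0<\alpha<1$. In addition to the conditions on the estimator and parameters in Theorem 3.1, assume that $2^{j_1}=o(n)$ and that either $s>1/\pi$, or $s=1/\pi$, $r\le1$ and $\omega<1$. Take the continuous version of $f$. Then the conclusions of Theorem 3.1 hold.*

**Remark 3.4** For the KR tuning, the conditions on $j_1$ and $\omega$ are automatic. The remaining conditions exclude only cases in which the discrete statement of KR is not well defined. If $\alpha=1$, the integral defining $\tau$ diverges. If $s=1/\pi$ and $r>1$, the class contains functions with no continuous version, whose values $f(u_i)$ are undetermined.

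### 3.4 The two exceptional cases

**Proposition 3.3** *Under the assumptions of Theorem 3.1 or 3.2, take the KR tuning and suppose that either*

*(i) $s<s_0$ and $s<1/\pi+(1-\alpha)/2$, or*

*(ii) $s=s_0$ and $r>\pi$.*

*Then some fixed $f\in\mathcal B^s_{\pi,r}$ satisfies $\limsup_n\Delta_n^{-\gamma}\,\mathrm E\|\hat f_n-f\|_p^p=\infty$. In case (ii), the maximal risk over $\mathcal B^s_{\pi,r}(R)$ is at least a positive multiple of $\mathcal L_n\Delta_n^\gamma$ for large $n$.*

**Remark 3.5** Both cases occur under the hypotheses of KR. Examples are $(\alpha,\pi,p,s)=(\frac12,2,12,\frac35)$ for (i), and $(\alpha,\pi,p,s,r)=(1,1,5,2,2)$ for (ii). In case (i) the expansion is cut off too early, and the finer tuning restores the rate. The extra logarithm in case (ii) is familiar from the white noise theory; see Donoho, Johnstone, Kerkyacharian and Picard (1997).

## 4 Appendix: proofs

The constants $C,c>0$ may depend on the fixed parameters, including $R$, but not on $n$, $j$, $k$ or $f$.

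### 4.1 Three elementary inequalities

*One level.* For $1\le q\le\infty$,
$$\Big\|\sum_k|b_k\psi_{j,k}|\Big\|_q\le C2^{j(1/2-1/q)}|b|_q.\tag{4.1}$$
For finite $q$, integrate Hölder's inequality $(\sum_k|b_k\psi_{j,k}|)^q\le(\sum_k|\psi_{j,k}|)^{q-1}\sum_k|b_k|^q|\psi_{j,k}|$ and use (2.4). The case $q=\infty$ is immediate from (2.4).

*One coefficient.* For $0<\theta<1$, $\lambda>0$ and $y=\beta+z$,
$$\big|y\,\mathbb I\{|y|\ge\lambda\}-\beta\big|\le C_\theta\big(|\beta|\wedge\lambda+|z|\,\mathbb I\{|z|>\theta\lambda\}\big).\tag{4.2}$$
The left side never exceeds $|z|+\lambda$, which settles the case $|z|>\theta\lambda$. Let $|z|\le\theta\lambda$. If $|y|<\lambda$, the left side is $|\beta|$, and $|\beta|\le2\lambda$. If $|y|\ge\lambda$, it is $|z|\le\lambda$, and $|\beta|\ge(1-\theta)\lambda$.

*Geometric series.* For fixed $\kappa,a,b>0$,
$$\sup_{x>0}\ \sum_{j\in\mathbb Z}\min\{(x2^{j\kappa})^a,(x2^{j\kappa})^{-b}\}<\infty,\tag{4.3}$$
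as one sees by splitting the sum where $x2^{j\kappa}$ crosses $1$.

We now work in model (2.1). Put $z_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$ and $\theta=\sqrt{8\omega p}/\eta<1$. By (4.2),
$$|\hat f_n-f|\le C\Big(\sum_{j\le j_1}U_j+W\Big)+\sum_{j>j_1}|f_j|,\tag{4.4}$$
where $f_j=\sum_k\beta_{j,k}\psi_{j,k}$ and
$$U_j=\sum_k(|\beta_{j,k}|\wedge\lambda_j)|\psi_{j,k}|,\qquad W=\sum_{j\le j_1}\sum_k|z_{j,k}|\,\mathbb I\{|z_{j,k}|>\theta\lambda_j\}\,|\psi_{j,k}|.$$

### 4.2 Variance bound

The numerical constants in this section serve only to cover the range of $\eta$ allowed by KR.

**Lemma 4.1** *For all $j$ and $k$, $I(\psi_{j,k})\le(5/\alpha)2^{-j(1-\alpha)}$. Moreover $I(\psi_{0,0})\ge2/3$ and $I(\psi)\ge2/3$.*

*Proof.* Let $g=\psi_{j,k}\mathbb I_{[0,1]}$ and $T=2^j/5$. We claim that $|\widehat g|^2\le1/(2T)$ on $[-T,T]$. For $j\le1$ this follows from $|\widehat g|\le\|g\|_1\le1$. For $j\ge2$, the frequencies of $\psi_{j,k}$ satisfy $|l|\ge l_0:=(2^j+1)/3$, and $l_0-T-\frac12\ge2^j/12$. Expand $\psi_{j,k}$ in its Fourier series and use $|\int_0^1e^{2\pi_0i(l-\xi)t}dt|\le1/(\pi_0|l-\xi|)$. By Cauchy–Schwarz, for $|\xi|\le T$,
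$$|\widehat g(\xi)|^2\le\frac2{\pi_0^2}\sum_{l\ge l_0}\frac1{(l-T)^2}\le\frac2{\pi_0^2(l_0-T-\frac12)}\le\frac{24}{\pi_0^2\,2^j}\le\frac1{2T}.$$
Since $\int|\widehat g|^2=1$, the claim gives
$$I(g)\le T^{\alpha-1}+\frac1{2T}\int_{-T}^T\big(|\xi|^{\alpha-1}-T^{\alpha-1}\big)d\xi=\frac{T^{\alpha-1}}\alpha\le\frac5\alpha2^{-j(1-\alpha)}.$$

Next, $\psi_{0,0}$ is a sinusoid of period $1$ and amplitude $\sqrt2$. Take an interval of length $3/2$ that contains $[0,1]$ and whose endpoints are zeros of this sinusoid. Let $w$ equal the sinusoid there and vanish elsewhere. Then $\int|\widehat w|^2=\int\xi^2|\widehat w|^2=3/2$, so $\int|\xi|^{1-\alpha}|\widehat w|^2\le3/2$ by Hölder's inequality. Plancherel and Cauchy–Schwarz give $1=(\int_0^1\psi_{0,0}w)^2\le\frac32I(\psi_{0,0})$.

Finally, $\widehat\psi$ vanishes for $|\xi|>4/3$, so $I(\psi)\ge3/4$. ∎

By (2.3) and the lemma, the centred Gaussian variable $z_{j,k}$ has variance at most $\frac{15}{2\alpha}n^{-\alpha}\sigma_j^2$. We only need
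$$\mathrm{Var}\,z_{j,k}\le\frac8\alpha\,n^{-\alpha}\sigma_j^2.\tag{4.5}$$

### 4.3 The noise term

For a standard normal $Z$ and $t>0$, the substitution $x=t+y$ in the Gaussian integral gives $\mathrm E|Z|^p\mathbb I\{|Z|>t\}\le C(1+t)^pe^{-t^2/2}$. Take $t=\theta\lambda_j/(\mathrm{Var}\,z_{j,k})^{1/2}$. By (4.5), $t^2\ge\omega\alpha p\log n$, and so
$$\mathrm E|z_{j,k}|^p\,\mathbb I\{|z_{j,k}|>\theta\lambda_j\}\le C\lambda_j^p\,n^{-\omega\alpha p/2}.$$
Put $t_j=2^{j/2}\lambda_j=\eta\tau c_n2^{j\alpha/2}$. Minkowski's inequality, (2.4) and (3.2) give, for every $x$,
$$(\mathrm EW(x)^p)^{1/p}\le Cn^{-\omega\alpha/2}\sum_{j\le j_1}t_j\le Cc_n.\tag{4.6}$$

### 4.4 The signal term

By Hölder's inequality if $q\le\pi$, and by $|b|_q\le|b|_\pi$ if $q\ge\pi$,
$$2^{j(1/2-1/q)}|\beta_j|_q\le CR_j\,2^{-j(s-(1/\pi-1/q)_+)}.\tag{4.7}$$
Let $\nu\ge1$ and $0<q\le\nu$. Since $(|\beta|\wedge\lambda)^\nu\le\lambda^{\nu-q}|\beta|^q$, inequalities (4.1) and (4.7) yield
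$$t_j^{p-\nu}\|U_j\|_\nu^\nu\le C\,t_j^{p-q}\,2^{j(q/2-1)}|\beta_j|_q^q\le CR_j^q\,c_n^{p-q}\,2^{jh(q)},\tag{4.8}$$
where
$$h(q)=\frac\alpha2(p-q)-sq+\Big(\frac q\pi-1\Big)_+ .$$

The function $h$ has slope $-\kappa_1$ to the left of $\pi$ and $-\kappa_2$ to the right, where
$$\kappa_1=s+\frac\alpha2\ \ge\ \kappa_2=s-\frac1\pi+\frac\alpha2\ \ge\ \frac\alpha2 .$$
As $h(0)>0$ and $h(p)=-s'p<0$, it has a unique zero $q_*$, which lies in $(0,p)$. For finite $\pi$ we have $h(\pi)=\pi(s_0-s)$. Thus $q_*=\alpha p/(2\kappa_1)$ in the dense phase, which includes $\pi=\infty$, and $q_*=(\alpha p/2-1)/\kappa_2$ in the sparse phase. Moreover $q_*=\pi$ exactly when $s=s_0$. In all cases
$$\gamma=\frac\alpha2(p-q_*),\qquad c_n^{p-q_*}=\Delta_n^\gamma.\tag{4.9}$$

**Lemma 4.2** *Under the assumptions of Theorem 3.1, $\big\|\sum_{j\le j_1}U_j\big\|_p^p\le C\mathcal L_nc_n^{p-q_*}$.*

*Proof.* Suppose that $q_*\ne\pi$. Then $h$ is linear near $q_*$, with slope $-\kappa<0$. Apply (4.8) with $\nu=p$ and $q=q_*\pm\delta$, for a small fixed $\delta>0$. Since $R_j\le R$,
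$$\|U_j\|_p^p\le Cc_n^{p-q_*}\min\{(c_n2^{j\kappa})^\delta,(c_n2^{j\kappa})^{-\delta}\}.$$
Take $p$-th roots and sum over $j$ by (4.3). The triangle inequality gives the result.

Suppose that $q_*=\pi$. Let $\nu=\pi\vee1<p$, and define the function $M\ge0$ by
$$M^p=\sum_{j\le j_1}t_j^{p-\nu}U_j^\nu .$$
Where $M=0$, all the $U_j$ with $j\le j_1$ vanish. Elsewhere we have $U_j\le Ct_j$ by (2.4), and $U_j^\nu\le M^pt_j^{\nu-p}$ by the definition of $M$. Hence
$$U_j\le CM\min\{t_j/M,\ (t_j/M)^{-(p/\nu-1)}\}.$$
As $t_j$ is geometric, (4.3) gives $\sum_{j\le j_1}U_j\le CM$ at every point. By (4.8) with $q=\pi$, and $h(\pi)=0$,
$$\int_0^1M^p\le Cc_n^{p-\pi}\sum_{j\le j_1}R_j^\pi\le Cc_n^{p-\pi}(j_1+2)^{(1-\pi/r)_+}\le C\mathcal L_nc_n^{p-\pi}.\qquad∎$$

### 4.5 Proof of Theorem 3.1

By (4.1) and (4.7) with $q=p$, we have $\sum_{j>j_1}\|f_j\|_p\le C2^{-j_1s'}$. Insert this bound, (4.6) and Lemma 4.2 into (4.4). Since $c_n^p\le Cc_n^{p-q_*}$, (4.9) gives (3.3).

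For the KR tuning, $2^{-j_1}\le C\Delta_n^\alpha$. Thus (3.4) follows whenever $\gamma\le\alpha s'p$. This inequality is the condition in (a) in the dense phase, and the condition in (b) in the sparse phase.

For the finer tuning, $2^{-j_1}\le C\Delta_n$, and (c) follows from
$$s'p=h(q_*)-h(p)\ge\kappa_2(p-q_*)\ge\gamma.\tag{4.10}$$
∎

### 4.6 Proof of Theorem 3.2

The assumptions give $\sum_jR_j2^{-j(s-1/\pi)}\le C$. So the wavelet series converges uniformly and $\|f\|_\infty\le C$. Hence the risk is bounded on the ball for each $n$, and we may take $n$ large.

Write $\hat\beta_{j,k}=\beta_{j,k}+e_{j,k}+z_{j,k}$, with $e_{j,k}$ deterministic and $z_{j,k}$ centred Gaussian. Applying (4.2) with $\beta=\beta_{j,k}+e_{j,k}$ gives (4.4) with the additional term $CS$, where
$$S=\sum_{j\le j_1}\sum_k|e_{j,k}\psi_{j,k}|.$$
It remains to bound $S$ and to verify (4.5).

*Sampling error.* Let $2^{j_1}\le n/4$ and $F=\sum_{2^l>n/4}f_l$. For $j\le j_1$, the product $(f-F)\psi_{j,k}$ is a trigonometric polynomial of degree less than $n$. Its Riemann sum therefore equals its integral, which is $\beta_{j,k}$. Thus $e_{j,k}=n^{-1}\sum_iF(u_i)\psi_{j,k}(u_i)$.

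Put $q=p\vee\pi$, so that $s'=s-1/\pi+1/q$. By the argument for (4.1), a matrix with absolute row sums at most $A$ and absolute column sums at most $B$ has norm at most $A^{1-1/q}B^{1/q}$ on $\ell^q$. Using this twice with (2.4),
$$|(F(u_i))_i|_q\le C\sum_{2^l>n/4}2^{l/2}|\beta_l|_q\le C\sum_{2^l>n/4}R_l2^{-l(s-1/\pi)}\le Cn^{-(s-1/\pi)},$$
$$|e_j|_q\le Cn^{-1}(n2^{-j/2})^{1-1/q}\,2^{j/(2q)}\,n^{-(s-1/\pi)}=C2^{-j(1/2-1/q)}n^{-s'}.$$
By (4.1), $\|S\|_p\le\|S\|_q\le Cn^{-s'}\log n$. If $\omega<1$, this is $O(2^{-j_1s'})$. If $s>1/\pi$, the last inequality in (4.10) is strict, so $\|S\|_p^p\le C\Delta_n^\gamma$.

*Variance.* Let $g=\psi_{j,k}$, and let $g_n$ equal $g(u_i)$ on $(u_i-1/n,u_i]$. Then
$$n^\alpha\,\mathrm{Var}\,z_{j,k}=\int_0^1\!\!\int_0^1g_n(u)g_n(v)K_n(u,v)\,du\,dv,\qquad K_n(u,v)=n^\alpha\rho_{|\lceil nu\rceil-\lceil nv\rceil|}.$$
Given $\epsilon>0$, there is an $A$ such that $|K_n(u,v)-L|u-v|^{-\alpha}|$ is at most $\epsilon|u-v|^{-\alpha}$ for $|u-v|>A/n$. For $|u-v|\le A/n$ it is at most $(A^\alpha+L)|u-v|^{-\alpha}$, because $|\rho_m|\le1$.

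By (2.4), both $w=g$ and $w=g_n$ satisfy $\|w\|_\infty\le C2^{j/2}$ and $\|w\|_1\le C2^{-j/2}$. Splitting the integral at $|u-v|=2^{-j}$ gives
$$\int_0^1|w(v)|\,|u-v|^{-\alpha}dv\le C2^{j(\alpha-1/2)}.$$
Bernstein's inequality for trigonometric polynomials, $\|g'\|_1\le C2^j\|g\|_1$, gives $\|g_n-g\|_1\le\|g'\|_1/n\le C2^{j/2}/n$. Replacing first $K_n$ by $L|u-v|^{-\alpha}$, and then $g_n$ by $g$, we obtain
$$|n^\alpha\,\mathrm{Var}\,z_{j,k}-LQ(g)|\le2^{-j(1-\alpha)}\Big(C\epsilon+C_\epsilon(2^j/n)^{1-\alpha}+C\,2^j/n\Big).$$
Since $\epsilon$ is arbitrary and $2^{j_1}=o(n)$, the left side is $o(\sigma_j^2)$, uniformly in $j\le j_1$ and $k$. By (2.3), $Q$ is proportional to $I$, so Lemma 4.1 gives $LQ(g)\le\frac{15}{2\alpha}\sigma_j^2$. Hence (4.5) holds for large $n$. ∎

### 4.7 Proof of Proposition 3.3

In both cases $s_0\ge1/\pi$, so $p>2$. Give the index $(j,k)$ mass $2^{-j}$. The map $g\mapsto(2^{j/2}\langle g,\psi_{j,k}\rangle)$ is bounded from $L^2$ to the weighted $\ell^2$ by orthonormality, and from $L^\infty$ to $\ell^\infty$ by (2.4). By the Riesz–Thorin theorem,
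$$\sum_{j,k}2^{j(p/2-1)}|\langle g,\psi_{j,k}\rangle|^p\le C\|g\|_p^p.$$
A thresholded coefficient is either zero or at least $\lambda_j$ in modulus. So if $j>j_1$ or $|\beta_{j,k}|\le\lambda_j/2$, the error at $(j,k)$ is at least $|\beta_{j,k}|$. Whatever the data,
$$\|\hat f_n-f\|_p^p\ge c\sum_{j,k}2^{j(p/2-1)}|\beta_{j,k}|^p\,\mathbb I\{j>j_1\text{ or }|\beta_{j,k}|\le\lambda_j/2\}.\tag{4.11}$$

*Case (i).* Here $\gamma>\alpha p(s'+\delta)$ for some $\delta>0$. The function
$$f=\sum_{j\ge0}2^{-j(s+\delta+1/2-1/\pi)}\psi_{j,0}$$
belongs to $\mathcal B^s_{\pi,r}$ for every $r$. The term $j=j_1+1$ in (4.11) is at least $c\,2^{-j_1p(s'+\delta)}\ge c\,n^{-\alpha p(s'+\delta)}$. Its ratio to $\Delta_n^\gamma$ tends to infinity.

*Case (ii).* Fix $1/\kappa_1<x<y<1/\kappa_2$ and let $J_n=\{j:c_n^{-x}\le2^j\le c_n^{-y}\}$, so that $\#J_n\asymp\log n$. For $j\in J_n$ put
$$N_j=(\log n)^{-\pi/r}(c_n2^{j\kappa_2})^{-\pi}.$$
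Uniformly on $J_n$, we have $N_j\to\infty$ because $y\kappa_2<1$, and $2^{-j}N_j\to0$ because $x\kappa_1>1$.

For large $n$, let $f^{(n)}$ have $\lceil N_j\rceil$ coefficients equal to $\lambda_j/2$ at each level $j\in J_n$, and no other non-zero coefficients. Then $R_j\asymp(\log n)^{-1/r}$ on $J_n$, so all the $f^{(n)}$ lie in one ball of $\mathcal B^s_{\pi,r}$. Since $h(\pi)=0$, each level in $J_n$ contributes to (4.11) an amount of order
$$2^{-j}t_j^pN_j\asymp c_n^{p-\pi}(\log n)^{-\pi/r}.$$
Consequently, if $0<b\le1$ and $f$ has the same coefficients as $bf^{(n)}$ on the levels in $J_n$, then
$$\|\hat f_n-f\|_p^p\ge c\,b^p\mathcal L_n\Delta_n^\gamma.$$
Taking $f=bf^{(n)}$ with $b$ small and fixed proves the lower bound over the ball.

For a fixed function, choose $n_i$ growing so fast that the sets $J_{n_i}$ are disjoint and $\mathcal L_{n_i}\ge i\,2^{ip}$. Then $f=\sum_{i\ge1}2^{-i}f^{(n_i)}$ belongs to $\mathcal B^s_{\pi,r}$, and $\Delta_{n_i}^{-\gamma}\,\mathrm E\|\hat f_{n_i}-f\|_p^p\ge c\,i$. ∎
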